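# The Statistical Performance of Collaborative Inference in Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents that estimate a common mean from streaming data and combine their estimates through a stochastic matrix $A$. Biau, Bleakley and Cadre showed that, for fixed $A$, the agents become as accurate as a centralized estimate exactly when $A$ is irreducible, aperiodic and bistochastic, and they found the rate for symmetric $A$. We determine the loss of accuracy within a factor 5 for every stochastic matrix, every $N$ and every time, and we identify its leading term uniformly. We then ask how soon the loss can be made small using links of range $w$. On the worst connected network, the optimal time is $N^{1+e^{-\Theta(w)}}$, against order $N^2$ for symmetric matrices. With polylogarithmic range, every connected network carries a matrix that is asymptotically optimal for its degree and strictly outperforms Ramanujan graphs.

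*Index Terms* — Distributed computing, collaborative estimation, stochastic matrix, nonreversible Markov chain, band matrix.

*Mathematics Subject Classification*: 62F12, 68W15, 60J10.

## 1 Introduction

When data are spread over many processors, a basic question is whether local exchanges can make each processor as accurate as a central unit holding all the data. Biau et al. (2016) studied this for the mean through a performance ratio $\tau_t(A)\le 1$, where $A$ is the communication matrix and $t$ is the number of observations per agent. Their main theorem states that $\tau_t(A)\to1$ if and only if $A$ is irreducible, aperiodic and bistochastic. For symmetric $A$, they also computed the rate. It shows that the time needed is of order $N$ on Ramanujan graphs and of order $N^2$ on a line.

Related questions have been studied for running consensus (Braca et al., 2008) and for stochastic optimization. Pu et al. (2022) bound the transient time through the spectral gap. Vogels et al. (2022) use a discounted analogue of $\tau_t$ for symmetric weights, and Wang et al. (2026) find the order of the leading stochastic term of push-pull on directed networks. Zhang et al. (2022) obtain acceleration by changing the algorithm.

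The coefficient that governs the rate is known in control theory as the mean-square deviation or quadratic cost of consensus (Xiao et al., 2007). Yonaiyama and Sato (2025) bound it for nonreversible matrices by effective resistances. When $N$ is a power of the degree and links may be arbitrarily long, de Bruijn graphs make it nearly optimal (Delvenne et al., 2009). In one dimension it has order $N^2$ for local, symmetric, translation-invariant rules (Bamieh et al., 2012). In a model with a leader and bounded control effort, Lin et al. (2012) reduce it to order $N^{3/2}$ with nonsymmetric weights.

Two questions remain. First, the criterion of Biau et al. concerns a fixed matrix, and we shall see that it can select the wrong matrices when $N$ grows with $t$. Second, expanders need long links, which a physical network may not offer. To our knowledge, the best performance attainable with short links was unknown.

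This paper addresses both. Section 2 recalls the model. Section 3 replaces the criterion by a two-sided inequality valid for all $A$, $N$ and $t$, and Section 4 gives the leading term without symmetry or bistochasticity. Section 5 gives upper and lower bounds for short-range networks, which match up to the constants in the exponent $e^{-\Theta(w)}$. All proofs are in Section 6.

## 2 The model

There are $N\ge2$ agents. At time $t$, agent $i$ observes $X_t^{(i)}$. The observations are i.i.d., with mean $\theta$ and variance $\sigma^2\in(0,\infty)$. Given a stochastic matrix $A=(a_{ij})$, the vector of estimates follows
$$\hat{\boldsymbol\theta}_1=\mathbf X_1,\qquad \hat{\boldsymbol\theta}_{t+1}=\frac t{t+1}A\hat{\boldsymbol\theta}_t+\frac1{t+1}\mathbf X_{t+1}.\tag{2.1}$$
We write $\|\cdot\|$ for the Euclidean (Frobenius) norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $J=\mathbf 1\mathbf 1^\top/N$. The complexity $\mathscr C(A)$ is the largest number of nonzero entries in a row.

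Let $\bar{\mathbb X}_{Nt}$ be the mean of all $Nt$ observations. Since $\hat{\boldsymbol\theta}_t=t^{-1}\sum_{k<t}A^k\mathbf X_{t-k}$, the performance ratio is
$$\tau_t(A)=\frac{\mathbb E\|(\bar{\mathbb X}_{Nt}-\theta)\mathbf 1\|^2}{\mathbb E\|\hat{\boldsymbol\theta}_t-\theta\mathbf 1\|^2}=\frac{t}{\sum_{k=0}^{t-1}\|A^k\|^2}.\tag{2.2}$$

For any stochastic $A$, set
$$\mathscr S(A)=\sum_{k\ge0}\|(I_N-J)A^k\|^2\in[N-1,\infty].$$
If $A$ is symmetric with eigenvalues $1,\gamma_2,\dots,\gamma_N$, this is the coefficient $\sum_{\ell\ge2}(1-\gamma_\ell^2)^{-1}$ of Biau et al. When $\mathscr S(A)<\infty$, the stationary distribution $\boldsymbol\mu$ is unique, and we define
$$\rho_t(A)=\big(N\|\boldsymbol\mu\|^2-1\big)+\frac{\mathscr S(A)}t.$$
Otherwise we let $\rho_t(A)=\infty$. The first term measures how unequal the agents' influence is, and the second measures their disagreement.

## 3 Convergence of the performance ratio

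**Theorem 3.1.** *For all $N\ge2$, all $t\ge1$ and every stochastic matrix $A$,*
$$\tfrac15\min\{1,\rho_t(A)\}\le1-\tau_t(A)\le\min\{1,\rho_t(A)\}.$$
*Hence, along any sequence of sizes, matrices and times, $\tau_t(A)\to1$ if and only if $\mathscr S(A)/t\to0$ and $N\|\boldsymbol\mu\|^2\to1$.*

For fixed $A$, the two conditions say that $A^k\to J$, that is, that $A$ is irreducible, aperiodic and bistochastic. This recovers Theorem 3.1 of Biau et al.

In a large network, insisting on bistochasticity can prevent efficiency. Consider a star with $M=N-1$ leaves. If $A$ is bistochastic, the weights $p_i$ that the leaves put on the center sum to at most 1. Thus $\|A^k\|^2\ge\sum_i(1-p_i)^{2k}\ge e^{-2}M$ for $k<M$, and $\tau_t(A)\le e^2t/M^2$ for $t\ge M$.

Now let every agent put weight $p$ on the center. Each leaf keeps weight $1-p$ for itself, and the center spreads $1-p$ evenly over the leaves. Then $\boldsymbol\mu$ gives mass $p$ to the center, and $\mathscr S(A)=1+(N-2)/(2p-p^2)$. With $p=t^{-1/3}$ we obtain $\rho_t(A)\le2Nt^{-2/3}+1/M$. So for $N^{3/2}\ll t\ll N^2$, the ratio tends to 1 for this matrix and to 0 for every bistochastic matrix on the star.

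## 4 Convergence rates

The quantity $\rho_t(A)$ is also the exact leading term of the loss. When $\mathscr S(A)<\infty$, let
$$P=\sum_{k\ge0}(I_N-J)A^k(A^k)^\top(I_N-J),\qquad \Gamma^2(A)=1-\frac1{\|P\|_{\rm op}}.$$

**Theorem 4.1.** *If $\mathscr S(A)<\infty$, then for all $t\ge1$,*
$$1-\rho_t(A)\le\frac1{N\|\boldsymbol\mu\|^2\,(1+\mathscr S(A)/t)}\le\tau_t(A)\le1-\rho_t(A)+4\rho_t(A)^2.\tag{4.1}$$
*If $A$ is also bistochastic, then*
$$1-\frac{\mathscr S(A)}t\le\tau_t(A)\le1-\frac{\mathscr S(A)}t+\Gamma^{2t}(A)\frac{\mathscr S(A)}t+\Big(\frac{\mathscr S(A)}t\Big)^2.\tag{4.2}$$

For symmetric $A$ we have $\Gamma(A)=\max_{\ell\ge2}|\gamma_\ell|$, and (4.2) is the inequality in Theorem 4.1 of Biau et al. The next section shows that removing symmetry can gain almost a factor $N$.

## 5 Short-range networks

Suppose that the agents are the vertices of a connected undirected graph $\mathscr H$, the physical network. We say that $A$ has *range* $w\ge1$ if $a_{ij}=0$ whenever $i$ and $j$ are at distance more than $w$ in $\mathscr H$. Define
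$$t^\star(A)=\inf\{t:\tau_t(A)\ge0.9\}.$$
By Theorem 3.1, $t^\star(A)\ge2\mathscr S(A)\ge N$. By (4.1), $t^\star(A)\le\lceil9\mathscr S(A)\rceil$ for bistochastic $A$. We first record two elementary obstructions.

**Proposition 5.1.** *Let $\mathscr H$ be a path and let $A$ have range $w$. Then $t^\star(A)\ge N\log N/(3w)$. If $A$ is normal, for example symmetric, then $t^\star(A)\ge(N^2-1)/(6w^2)$.*

For a large fixed range, the optimum lies strictly between these two orders.

**Theorem 5.1.** *There is an absolute constant $C$ such that the following hold for all $N\ge2$.*

*(i) For every connected $\mathscr H$ and every $w\ge C$, there is an irreducible, aperiodic, bistochastic $A$ of range $w$, with $\mathscr C(A)\le2$, such that*
$$t^\star(A)\le Cw^7N^{1+2^{-w/C}}\log^2N.$$

*(ii) If $\mathscr H$ is a path, every stochastic $A$ of range $w$ satisfies*
$$t^\star(A)\ge\frac1{Cw}N^{1+2^{-Cw}}.$$

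Thus a bounded range gives $t^\star=O(N^{1+\varepsilon})$ on every connected network. The smallest such range has order $\log(1/\varepsilon)$ as $\varepsilon\to0$. Similarly, a range of order $\log\log N$ is necessary and sufficient to guarantee $t^\star\le N(\log N)^{O(1)}$.

With a slightly larger range, locality costs nothing to first order.

**Theorem 5.2.** *Fix $d\ge2$ and $\varepsilon>0$. For all large $N$ and every connected $\mathscr H$, there is an irreducible, aperiodic, bistochastic $A^\star$ of range $(\log N)^{2+\varepsilon}$, with $\mathscr C(A^\star)\le d$, such that*
$$\mathscr S(A^\star)=\Big(\frac d{d-1}+o(1)\Big)N.$$
*Moreover, as $N\to\infty$,*
$$1-\tau_t(A^\star)\le(1+o(1))\,(1-\tau_t(A)),$$
*uniformly over $t\ge1$ and over all stochastic $A$ with $\mathscr C(A)\le d$, whatever their range.*

For comparison, let $A$ be the normalized adjacency matrix of an undirected $d$-regular graph, $d\ge3$. Then $\|A^k\|^2/N$ is at least the return probability at time $2k$ on the $d$-regular tree. These probabilities sum to $(d-1)/(d-2)$, which exceeds $d/(d-1)$. So $A^\star$ outperforms all large Ramanujan graphs of the same degree, even if the agents lie on a line. For $d=3$ the constant is $3/2$, against at least 2.

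By Proposition 5.1, the range in Theorem 5.2 cannot be $o(\log N)$. We do not know the best power of the logarithm. Our lower bounds concern recursion (2.1), and do not cover algorithms with extra memory or signed weights.

The matrices are built from directed cycles carrying optional detours of every dyadic length. The detours quickly separate two independent walks with the same starting point, which makes $\|A^k\|^2$ small. Detours need detours of their own, but each generation is much rarer than the previous one, and adds only a constant to the range.

The use of one-way lanes to avoid diffusion goes back to Diaconis et al. (2000) and Chen et al. (1999). Gerencsér and Hendrickx (2023) speed up mixing by interconnecting directed arcs of unequal lengths. Our last step is the line digraph iteration of Fiol et al. (1984), and the constant $d/(d-1)$ is the one found for de Bruijn graphs by Delvenne et al. (2009).

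## 6 Proofs

Below, $c$ and $C$ are positive absolute constants that may change from line to line. Auxiliary notation is local to each subsection. We use the following classical result (Sekanina, 1960; Karaganis, 1968).

**Theorem 6.1.** *The vertices of a finite connected graph can be listed so that consecutive vertices are at distance at most 3.*

### 6.1 Proof of Theorems 3.1 and 4.1

Let $B$ be the restriction of $A^\top$ to the invariant subspace $\mathbf 1^\perp$. Then $\|B^k\|=\|(I_N-J)A^k\|$ and
$$\|A^k\|^2=\|B^k\|^2+\|JA^k\|^2,\qquad\|JA^k\|\ge1.$$
If $\mathscr S(A)=\infty$, then $B$ has spectral radius at least 1. Hence $\|A^k\|^2\ge2$ and $\tau_t\le1/2$, which proves Theorem 3.1 in this case.

Assume now that $\mathscr S=\mathscr S(A)<\infty$. Put $x=\mathscr S/t$, $v=\sqrt N(\boldsymbol\mu-\mathbf 1/N)$ and $\chi=\|v\|$, so that $\rho=\rho_t(A)=\chi^2+x$. Stationarity gives $\|JA^k\|^2=1+\|v-B^kv\|^2$. By (2.2),
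$$\Delta:=\frac1{\tau_t}-1=\alpha+\beta,\qquad\alpha=\frac1t\sum_{k<t}\|B^k\|^2,\qquad\beta=\frac1t\sum_{k<t}\|v-B^kv\|^2.$$

We use the usual Lyapunov norm $\|u\|_P^2=\langle u,Pu\rangle=\sum_k\|B^ku\|^2$ on $\mathbf 1^\perp$. With $\lambda=\|P\|_{\rm op}\le\operatorname{tr}P=\mathscr S$,
$$\|u\|_P^2-\|Bu\|_P^2=\|u\|^2\ge\|u\|_P^2/\lambda.\tag{6.1}$$
Iterating and summing over an orthonormal basis gives $\sum_{k\ge t}\|B^k\|^2\le\Gamma^{2t}\mathscr S$. Since $\Gamma^{2t}\le e^{-1/x}\le x/(1+x)$,
$$\frac x{1+x}\le x(1-\Gamma^{2t})\le\alpha\le x.\tag{6.2}$$
For bistochastic $A$ we have $\beta=0$, and (4.2) follows from $1-\alpha\le\tau_t\le1-\alpha+\alpha^2$.

To estimate $\beta$, let $s=\sum_{k<t}B^kv$, $g=s-Bs=v-B^tv$ and $y=\|g\|_P\le2\sqrt\lambda\chi$. Applying (6.1) to $s$ gives $\|s\|^2=2\langle s,Pg\rangle-y^2$, whence
$$\|Pg-s\|\le\|Pg\|\le\sqrt\lambda\,y.$$
Also $\sum_{k<t}\|B^kv\|^2=\|v\|_P^2-\|v-g\|_P^2=2\langle v,Pg\rangle-y^2$. Therefore
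$$t(\beta-\chi^2)=2\langle v,Pg-s\rangle-y^2\in[-8\lambda\chi^2,\lambda\chi^2].$$

The upper end gives $1+\Delta\le(1+\chi^2)(1+x)\le e^\rho$, which proves the first two inequalities in (4.1). The lower end and (6.2) give $\Delta\ge\rho-x^2-8x\chi^2\ge\rho-3\rho^2$. With $\Delta_0=\max\{0,\rho-3\rho^2\}$, we get
$$1-\tau_t=\frac\Delta{1+\Delta}\ge\Delta_0-\Delta_0^2\ge\rho-4\rho^2.$$

Only the lower bound of Theorem 3.1 remains. If $\Delta\ge1/4$, then $1-\tau_t\ge1/5$. Otherwise (6.2) gives $x\le4\alpha/3$, and Minkowski's inequality gives $\sqrt\beta\ge\chi(1-\sqrt\alpha)\ge\chi/2$. Then $\rho\le4\Delta$ and $1-\tau_t\ge4\Delta/5\ge\rho/5$. ∎

### 6.2 Proof of Proposition 5.1

Each row of $A^k$ has at most $2wk+1$ nonzero entries, so $\|A^k\|^2\ge N/(2wk+1)$. Since $t^\star\ge N$, (2.2) gives $t^\star\ge0.9\sum_{k<N}N/(2wk+1)$, and the first claim follows.

A normal stochastic matrix is bistochastic. If $\gamma$ is its operator norm on $\mathbf 1^\perp$, then $\mathscr S(A)\ge1/(1-\gamma^2)$. Take $u_i=i-(N+1)/2$. Then $\|u\|^2=N(N^2-1)/12$, while $\|u\|^2-\|Au\|^2$ is a sum of $N$ variances, each at most $w^2$. Hence $1-\gamma^2\le12w^2/(N^2-1)$. ∎

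### 6.3 A chain of nested cycles

Both upper bounds come from one construction.

**Proposition 6.1.** *Let $d\ge2$, $m\ge1$ and $b\ge0$ be integers, and put $D=d^b$ and $W=2m+b+34$. If $N\ge16(b+2)D^2$, there is a bistochastic $N\times N$ matrix $A$ with $\mathscr C(A)\le d$, with $a_{ij}=0$ for $|i-j|>4WD$, and with*
$$\sqrt{\frac{\mathscr S(A)}N}\le\sqrt{\frac d{d-1}}+\frac{CW^{7/2}N^{2^{-m}}\log N}{\sqrt D}.$$

**Proof.** Let $M=\lfloor N/D\rfloor$, and choose $n=2^L$ with $8n\le M<16n$. Then $n>(b+2)D$. We build a chain on $M$ states and then enlarge it to $N$ states.

**Step 1: marked intervals.** Identify the *sites* $0,\dots,n-1$ with binary words of length $L$. A word $Q$ of length at most $L$ stands for the dyadic interval of sites with prefix $Q$, and $|Q|$ is its number of sites. For $1\le h\le m$, define the integer $a_h$ by
$$2Ln^{2^{h-m}}\le2^{a_h}<4Ln^{2^{h-m}}.$$
We mark intervals at levels $0,\dots,m$.

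- Level 0 consists of the whole line.
- Level 1 consists of its children $0^j1$, $0\le j<L$. These are the intervals $[2^k,2^{k+1})$.
- If $I$ has level $h$, with $1\le h<m$, its children are the words $Iy$ in which the pattern $10^{a_h}$ occurs in $y$ exactly once, as a suffix. They have level $h+1$.

Intervals of the same level are disjoint. Distinct marked intervals have distinct left endpoints, because passing to a child appends at least one 1.

For $h\ge1$, the children of a level-$h$ interval cover a fraction at most $L2^{-a_h-1}\le\frac14n^{-2^{h-m}}$ of it. So the number $n_h$ of sites covered at level $h$ satisfies
$$n_h2^{a_h}\le4^{2-h}Ln^{1+2^{1-m}},\qquad1\le h\le m.\tag{6.3}$$

**Step 2: the base chain.** Each marked $I$ carries a directed cycle. The cycle starts at a state $v_I$ located at the left endpoint of $I$. It moves right along an *outward lane* and comes back along a *return lane*. Each lane has one state at every site of $I$ except the left endpoint. If $|I|=1$, the cycle is a self-loop. For $I$ of positive level, the cycles of $I$ and its descendants have at most $4|I|$ states in total.

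Call the level-0 cycle the *root*, and call its starting state $o$. Insert $b+1$ states at site 0 right after $o$, and call the last one $o'$. There are now at most $8n$ states. Lengthen the return lane of the root by at most 32 states per site to reach exactly $M$ states. Each site then carries at most $W$ states.

Attach the level-1 cycles to the outward lane of the root. Next let $I$ have level $h$, with $1\le h<m$. The cycles of $I$ and its ancestors have at most $2m$ lanes. For each size, list the children of $I$ of that size from left to right, and attach them to these lanes in cyclic order.

For a nonroot $I$, let $u_I$ be a state of the lane to which $I$ is attached, located at the left endpoint of $I$. The pairs $\{u_I,v_I\}$ lie at distinct sites, so they are disjoint. Let $\sigma_1,\dots,\sigma_d$ be the following permutations of the states. The first $\lfloor d/2\rfloor$ exchange $u_I$ and $v_I$ for all $I$ and then advance one step along the cycles. The others only advance.

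The base chain $(Y_k)$ applies a uniformly chosen $\sigma_j$ at each step. It is irreducible and bistochastic, and each step changes the site by at most one. Write $p=\lfloor d/2\rfloor/d\in[1/3,1/2]$.

**Step 3: passage times.** Let $T_I$ be the time needed to go from $u_I$ to its successor on its own cycle. In between, the chain makes $G$ independent laps of the cycle of $I$, and stays at sites of $I$. Thus
$$T_I=1+U_1+\dots+U_G,\qquad\mathbb P(G=0)=1-p,\quad\mathbb P(G=g)=p^2(1-p)^{g-1}\ \ (g\ge1).$$
A lap time $U$ equals the length of the cycle plus independent terms $T_{I'}-1$, one for each $I'$ attached to it.

We have $\mathbb EG=1$ and $\operatorname{Var}G\le4$. By induction, $\mathbb EU$ is the number of states in the cycle of $I$ and in the cycles attached to it, directly or not. In particular,
$$U\ge|I|,\qquad\mathbb EU\le4|I|,\qquad\operatorname{Var}T_I\le\operatorname{Var}U+64|I|^2.$$
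A lap of the root therefore has mean $M$ and variance at most $64\sum_I|I|^2\le128n^2$.

Let $\varphi_I(\omega)=|\mathbb Ee^{\mathrm i\omega T_I}|$ for $|\omega|\le\pi$. Taking two independent copies of $T_I$, one with $G=0$ and one with $G=1$, we get
$$1-\varphi_I(\omega)^2\ge2(1-p)p^2\,\mathbb E(1-\cos\omega U).$$
Now $\mathbb P(|I|\le U\le8|I|)\ge1/2$, and $U=1$ when $|I|=1$. Hence
$$\varphi_I(\omega)\le e^{-c\omega^2|I|^2}\qquad\text{if }|\omega||I|\le\pi/8\text{ or }|I|=1.\tag{6.4}$$
Let $\kappa(\omega)$ be the smallest of $1,2,4,\dots$ that exceeds $\pi/(16|\omega|)$. Then $\kappa(\omega)\le\pi/|\omega|$, and $\varphi_I(\omega)\le e^{-c}$ whenever $|I|=\kappa(\omega)$.

**Step 4: the chain killed at $o$.** Let $T=\min\{k\ge0:Y_k=o\}$, $q_k(i,j)=\mathbb P_i(Y_k=j,\,k<T)$ and $\Xi=W^5L^2n^{2^{1-m}}$. We claim that
$$\sum_kq_k(i,j)\le2m+1,\qquad\sum_k\|q_k\|^2\le Cn\Xi,\qquad\sum_k\|q_k(o',\cdot)\|^2\le C\Xi.\tag{6.5}$$

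For the first bound, take $j\ne o$. A lap of the cycle containing $j$ visits $j$ with probability 1. If a lap of some cycle visits $j$ with probability $s>0$, then a lap of the cycle to which it is attached does so with probability $s'=1-\mathbb E(1-s)^G$. A direct computation gives $1/s'=1/s+(1-p)/p$. So a lap of the root visits $j$ with probability at least $1/(2m+1)$. The mean number of visits in that lap is 1, because the stationary law is uniform. Hence $\sum_kq_k(i,j)\le\sum_kq_k(j,j)\le2m+1$.

Next let $Q$ be a dyadic interval lying strictly between the sites of $i$ and $j$. Let $I$ be the smallest marked interval containing $Q$, and let $h=h(Q)$ be its level. Since $0\notin Q$, we have $h\ge1$. We show that
$$\sum_kq_k(i,j)^2\le Cm^32^{a_h}/|Q|.\tag{6.6}$$
If $|Q|\le2^{a_h}$, which includes the case $h=m$, this follows from the first bound.

Otherwise consider $Q1$, the right half of $Q$, which is not marked. To reach $j$, the chain must enter $Q1$. It first does so on a lane of $I$ or of an ancestor of $I$. It then crosses the part of this lane lying over $Q1$, performing an independent passage $T_{I'}$ for each $I'$ attached there. All these $I'$ lie inside $Q1$. So the chain avoids $j$ and $o$ before the last step of the crossing, and it ends at a state determined by the lane. By the strong Markov property,
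$$\Big|\sum_kq_k(i,j)e^{\mathrm ik\omega}\Big|\le(2m+1)\max_{\text{lanes}}\prod_{I'}\varphi_{I'}(\omega).$$

Every word $Q1y10^{a_h}$ of length at most $L$ in which $y$ has no run of $a_h$ zeros is a child of $I$. At least half of the words $y$ of a given length qualify, since $L2^{-a_h}\le1/2$. Thus $Q1$ contains at least $|Q|2^{-a_h-3}/\kappa-1$ children of size $\kappa$, and each lane receives at least $|Q|2^{-a_h-4}/(m\kappa)-2$ of them. Taking $\kappa=\kappa(\omega)$ bounds the last display by $Cm\exp(-c|\omega||Q|2^{-a_h}/m)$. Parseval's identity gives (6.6).

Two sites at distance $s\ge2$ are separated by some $Q$ with $|Q|\ge s/8$. A given $Q$ is used in this way by at most $CW^2|Q|^2$ pairs of states. Pairs at distance at most 1 are covered by the first bound in (6.5). Since $Q$ has $L$ possible sizes, (6.3) gives
$$\sum_k\|q_k\|^2\le CW^5\Big(n+\sum_{Q\not\ni0}|Q|2^{a_{h(Q)}}\Big)\le CW^5\Big(n+L\sum_hn_h2^{a_h}\Big)\le Cn\Xi.$$
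Finally, a site $s\ge2$ is separated from site 0 by a level-1 interval of size at least $s/4$. Summing (6.6) over $j$ gives $\sum_k\|q_k(o',\cdot)\|^2\le CW^4L2^{a_1}\le C\Xi$.

**Step 5: the matrix $A$.** Consider pairs $(i,y)$, where $i$ is a base state and $y=y_1\cdots y_b\in\{1,\dots,d\}^b$. At each step, draw a uniform letter $y_{b+1}$ and move to $(\sigma_{y_1}(i),y_2\cdots y_{b+1})$. This chain is bistochastic and has $MD$ states.

Choose $N-MD<D$ of the states $(o,y)$, and give each one a copy. The original moves to its copy with probability 1, and the copy takes over its outgoing transitions. The resulting chain $(Z_k)$ has $N$ states. Its matrix $A$ is bistochastic, with $\mathscr C(A)\le d$. Each site carries at most $2WD$ states, so listing the states by site gives the required bandwidth.

Let $T$ now be the first time at which the base coordinate of $Z$ is $o$. Let $\zeta$ be the first later time at which it is $o'$. Then $\zeta-T\in\{b+1,b+2\}$ is determined by $Z_T$. The word held at time $\zeta$ consists of letters drawn after $T$. So, from any initial state, $Z_\zeta$ is independent of $\zeta$ and has the uniform law $\nu$ on the states $(o',y)$.

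Define
$$K_k(x,x')=\mathbb P_x(Z_k=x',k<\zeta),\quad K(z)=\sum_kz^kK_k,\quad f_x(z)=\mathbb E_xz^\zeta,\quad H=\nu^\top f.$$
For $|z|<1$, the resolvent $R=\sum_kz^kA^k$ satisfies $R=K+f\nu^\top R$. Solving for $\nu^\top R$ and using $(I_N-J)\mathbf 1=0$, we obtain
$$(I_N-J)R=(I_N-J)\Big(K+\frac{(f-\mathbf 1)\,\nu^\top K}{1-H}\Big).\tag{6.7}$$

Under $\nu$, the time $\zeta$ is distributed as a lap of the root plus an independent variable in $\{0,1\}$. Its first two moments give $|1-H(e^{\mathrm i\omega})|\ge n|\omega|/2$ for $|\omega|\le c/n$. For larger $|\omega|$ we have $|H|\le e^{-c}$. To see this, apply (6.4) to the level-1 interval of size $n/2$ if $|\omega|\le\pi/(4n)$, and to the one of size $\kappa(\omega)$ otherwise.

By (6.5), $\mathbb E_x\zeta\le CWn$ for every $x$, so $|f_x(e^{\mathrm i\omega})-1|\le CW\min\{1,n|\omega|\}$. Therefore
$$\|f-\mathbf 1\|/|1-H|\le CW\sqrt N\qquad\text{on the unit circle.}$$
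Since $\zeta$ has exponential tails and the singularity at $z=1$ is removable, the right side of (6.7) is analytic near the closed unit disk. Write $\|K\|_2^2=\sum_k\|K_k\|^2$, and likewise for other sequences. Parseval's identity gives
$$\sqrt{\mathscr S(A)}\le\|K\|_2+CW\sqrt N\,\|\nu^\top K\|_2.\tag{6.8}$$

**Step 6: the two norms.** Let $K'_k(x,x')=\mathbb P_x(Z_k=x',k<T)$ and $F_k(x,x')=\mathbb P_x(Z_k=x',k=T)$, with $F_k=0$ for $k<0$. Entrywise,
$$0\le K_k\le K'_k+\sum_{s=0}^{b+1}F_{k-s}A^s.$$
As $\|A\|_{\rm op}=1$, we get $\|K\|_2\le\|K'\|_2+(b+2)\|F\|_2$. The same holds after multiplication by $\nu^\top$.

For $k<b$, the entries of $K'_k$ are at most $d^{-k}$, so $\|K'_k\|^2\le Nd^{-k}$. Also $F_k$ has at most $2D$ nonzero columns, each with sum at most 1, so $\|F_k\|^2\le2D$.

For $k\ge b$, put $i'=\sigma_{y_b}\circ\dots\circ\sigma_{y_1}(i)$. The letters held at time $k$ have not yet acted on the base coordinate, so
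$$K'_k\big((i,y),(j,y')\big)\le\frac{q_{k-b}(i',j)}D,\qquad F_k\big((i,y),(o,y')\big)\le\frac{\mathbb P_{i'}(T=k-b)}D.$$
The copies contribute nothing for these $k$. For each $y$, the map $i\mapsto i'$ is a bijection. Hence
$$\|K'\|_2^2\le\frac d{d-1}N+Cn\Xi,\qquad\|F\|_2^2\le2bD+M\le Cn.$$
Under $\nu$, the word held at each time $k\le T$ is uniform given the base trajectory so far. This gives $\|\nu^\top K'\|_2^2\le C\Xi/D$ and $\|\nu^\top F\|_2^2\le1/D$.

Inserting these bounds into (6.8), and using $n\le N/D$, we obtain
$$\sqrt{\mathscr S(A)}\le\sqrt{Nd/(d-1)}+CW\sqrt{N\Xi/D},$$
which is the claim. ∎

### 6.4 Proof of Theorems 5.1(i) and 5.2

Number the agents as in Theorem 6.1. The matrix of Proposition 6.1 then has range $12WD$. It is irreducible and aperiodic, because $A^k\to J$.

For Theorem 5.1(i), take $d=2$, $b=0$ and $m=\lfloor w/48\rfloor$, with $w\ge816$. The range is at most $w$, and $\mathscr S(A)\le Cw^7N^{1+2^{1-m}}\log^2N$. For $N<32$, use instead the average of the identity and a cyclic permutation.

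For Theorem 5.2, take $m=\lceil\log_2\log_2N\rceil$, and let $D$ be the smallest power of $d$ above $(\log N)^{2+\varepsilon/2}$. Then $W=O(\log\log N)$. The range is as required, and $\mathscr S(A^\star)\le Nd/(d-1)+o(N)$.

If $\mathscr C(A)\le d$, each row of $A^k$ has at most $d^k$ nonzero entries. Thus
$$\|A^k\|^2-1\ge\ell_k:=\max\{Nd^{-k}-1,0\},\qquad\sum_k\ell_k=\frac d{d-1}N-O(\log N).$$
Since $\mathscr S(A^\star)=\sum_k(\|(A^\star)^k\|^2-1)$, the first claim follows. Moreover, the nonnegative numbers $\|(A^\star)^k\|^2-1-\ell_k$ have sum $o(N)$. As $\ell_0=N-1$,
$$\frac1{\tau_t(A^\star)}-1\le\frac{1+o(1)}t\sum_{k<t}\ell_k\le(1+o(1))\Big(\frac1{\tau_t(A)}-1\Big).$$
Applying the increasing concave map $x\mapsto x/(1+x)$ completes the proof. ∎

### 6.5 Proof of Theorem 5.1(ii)

The inverse of a band matrix has off-diagonal blocks of small rank (see, e.g., Strang and Nguyen, 2004). We show that a small $t^\star(A)$ forces these blocks to have too many nonzero singular values.

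We may assume that $w$ is an integer and that $t^\star(A)<\infty$. Theorem 3.1 then gives $N\|\boldsymbol\mu\|^2\le3/2$. Put
$$r=N\|\boldsymbol\mu\|^2(1+\mathscr S(A)/N)\le Ct^\star(A)/N.$$
By (2.2) and (4.1), $\sum_{k<t}\|A^k\|^2\le N\|\boldsymbol\mu\|^2(t+\mathscr S(A))$ for all $t$. Convexity and summation by parts show that the stochastic matrix
$$R=\big(I_N+N(I_N-A)\big)^{-1}=\sum_{k\ge0}\frac{N^k}{(N+1)^{k+1}}A^k$$
satisfies $\|R\|^2\le r$.

**The operator $E$.** Let $\pi_i=N\mu_i$, so that $\sum_i\pi_i^2\le rN$. Write $\langle u,v\rangle_\pi=\sum_i\pi_iu_iv_i$ and
$$\mathcal E(u)=\langle u,u-Au\rangle_\pi=\tfrac12\sum_{i,i'}\pi_ia_{ii'}(u_i-u_{i'})^2.$$
Note that $\|u\|_\pi^2-\|Au\|_\pi^2\le2\mathcal E(u)$. Define $E:\mathbb R^N\to\mathbb R^{N\times N}$ by
$$(Ef)_{ii'}=\sqrt{N\pi_ia_{ii'}/2}\,\big((Rf)_i-(Rf)_{i'}\big).$$
Then
$$\|Ef\|^2=N\mathcal E(Rf)=\langle Rf,f\rangle_\pi-\|Rf\|_\pi^2.\tag{6.9}$$

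Give the domain of $E$ the norm $|f|^2=\sum_i(1+\pi_i^2)f_i^2$. Norms and singular values of $E$ and its blocks refer to this norm, while those of $A$ and $R$ remain unweighted. For a set $S$ of agents, $P_S$ keeps the coordinates $i$, or $(i,i')$, with $i\in S$. By (6.9) and the Cauchy–Schwarz inequality,
$$\|E\|_{\rm op}\le1,\qquad\|EP_S\|_{\rm op}^2\le\|RP_S\|.\tag{6.10}$$

For an agent $y$, let
$$\Omega_y=P_{\le y}EP_{>y}+P_{>y}EP_{\le y}.$$
Each of the two terms has rank at most $w$. Indeed, the principal submatrices of $R^{-1}$ are invertible by diagonal dominance. So if $f$ vanishes on $[1,y]$, then $Rf$ on $[1,y+w]$, and hence $P_{\le y}Ef$, is a linear function of $Rf$ on $(y,y+w]$. The other term is treated in the same way. Also, $\|\Omega_yP_S\|_{\rm op}\le\|EP_S\|_{\rm op}$ and $\|P_S\Omega_y\|_{\rm op}\le\|P_SE\|_{\rm op}$.

**The induction.** Let $s_j(y)$ be the $j$th largest singular value of $\Omega_y$, with $s_0=\infty$. Thus $s_{2w+1}=0$. Set $\delta_0=1/(C_0wr)$, for a large absolute constant $C_0$, and $\delta_{j+1}=\delta_j^{1600}$. Assuming $N\ge\delta_{2w+1}^{-3}$, we prove that
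$$\boldsymbol\mu\{y:s_j(y)\ge\delta_j\}\ge\delta_j,\qquad0\le j\le2w+1.\tag{6.11}$$
The case $j=2w+1$ is impossible. Hence $C_0wr>N^{1/(3\cdot1600^{2w+1})}$, which gives the theorem.

The case $j=0$ is trivial. Suppose that (6.11) holds for $j$ and fails for $j+1$. Write
$$\delta=\delta_j,\qquad\lambda=\delta^{162},\qquad\eta=\delta^{1600}.$$
The set $G=\{y:s_{j+1}(y)\ge\eta\}$ has mass less than $\eta$, and each agent has mass $\mu_i\le\sqrt{r/N}\le\eta$.

**Step 1: a typical location.** By averaging, choose $k<\lambda N/w$ with $\|A^k\|^2\le2wr/\lambda$. For an agent $x$, let $I^\circ\subset I\subset V$ be the sets of agents within distance $\lambda N$, $3\lambda N$ and $\delta^{13}N$ of $x$. When $x$ is uniform, each of
$$\frac{\|RP_V\|^2}{\delta^{13}},\qquad\frac{\|RP_I\|^2}\lambda,\qquad\frac{\delta^{13}\|P_IEP_{V^c}\|^2}\lambda,\qquad\|A^kP_I\|^2,\qquad\frac{|\mathbf 1_I|^2}{\lambda N}$$
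has mean at most $Cwr\le1/\delta$.

Only the third needs an argument. Partition the path into at most $C\delta^{-13}$ intervals $S$ of diameter at most $\delta^{13}N/2$. The rank bound and (6.10) give $\|P_SEP_{S^c}\|^2\le2w$. Any $S$ that meets $I$ lies in $V$, and each agent belongs to $I$ with probability at most $7\lambda$. This gives the stated mean.

All five quantities are therefore at most $\delta^{-5}$ outside a set of at most $5\delta^4N$ agents. That set has mass at most $\sqrt{5r}\,\delta^2\le\delta^{3/2}$. A partition into intervals of diameter at most $\lambda N$ shows that the agents $x$ with $\boldsymbol\mu(I^\circ)<\lambda\delta^2$ have mass at most $C\delta^2$.

By (6.11), we can fix $x$ outside both sets with $s_j(x)\ge\delta$. Using (6.10), we then have
$$\|EP_V\|_{\rm op}\le\delta^2,\qquad\|EP_I\|_{\rm op}^2\le\lambda^{1/2}\delta^{-3},\qquad\|P_IEP_{V^c}\|^2\le\lambda\delta^{-18}.\tag{6.12}$$
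For $y\in I$, the operator $P_{I^c}\Omega_yP_{I^c}$ does not depend on $y$. Since $\|P_IE\|_{\rm op}\le\|EP_V\|_{\rm op}+\|P_IEP_{V^c}\|$, it follows that
$$s_j(y)\ge\delta-\|P_IE\|_{\rm op}-\|EP_I\|_{\rm op}\ge\delta/2,\qquad y\in I.\tag{6.13}$$

**Step 2: a function with large energy.** Let $h=\delta^{16}\lambda N$. Consider those tent functions $\phi_l(i)=\max\{0,1-|i/h-l|\}$, $l\in\mathbb Z$, whose support meets $I^\circ$. There are at most $C\delta^{-16}$ of them, and $\sum_l\phi_l^2\ge1/2$ on $I^\circ$. So $\sum_l\|\phi_l\|_\pi^2\ge\lambda N\delta^2/2$.

The function $g=\sum_l(A^k\phi_l)^2$ is at most 1 and is supported in $I$. Each tent has at most $3h$ agents in its support, and each agent is in at most two supports. Hence $\sum_ig_i\le6h\|A^kP_I\|^2$, and
$$\sum_l\|A^k\phi_l\|_\pi^2=\sum_i\pi_ig_i\le|\mathbf 1_I|\Big(\sum_ig_i\Big)^{1/2}\le\sqrt6\,\lambda N\delta^3\le\lambda N\delta^2/4.$$
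Telescoping over the $k\le\lambda N$ steps, we find $l$ and $s<k$ such that $u=A^s\phi_l$ has $\mathcal E(u)\ge c\delta^{18}$.

Put $f=\lambda\delta^{17}R^{-1}u$. Since $\|\phi_l-A\phi_l\|_\infty\le w/h$ and $A$ contracts the supremum norm, $\|f\|_\infty\le1$. Both $f$ and $Ef$ are supported in $I$, and
$$|f|^2\le\lambda N\delta^{-5},\qquad\|Ef\|^2\ge cN\lambda^2\delta^{52}=cN\delta^{376}.\tag{6.14}$$

**Step 3: an upper bound on the same energy.** Divide $I$ into blocks from left to right. End a block at the first agent outside $G$ at which its mass is at least $\eta$, or at the end of $I$. There are at most $2/\eta$ blocks, each of mass at most $4\eta$. For a block $B=(y,y']$,
$$P_BEf=P_BEP_Bf+P_B\Omega_yf+P_B\Omega_{y'}f.\tag{6.15}$$
The terms belonging to the two outer ends of $I$ vanish. All other cuts lie in $I\setminus G$.

By (6.9), $\sum_B\|EP_Bf\|^2\le\sum_B\sum_{i,i'\in B}\pi_iR_{ii'}$. At most $\eta^{-1/2}$ blocks have more than $\sqrt\eta N$ agents. They contribute at most $4\sqrt\eta N$, because $R$ is stochastic. By Cauchy–Schwarz, the other blocks contribute at most $\|R\|(\sqrt\eta N\sum_i\pi_i^2)^{1/2}\le rN\eta^{1/4}$. Thus
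$$\sum_B\|EP_Bf\|^2\le CN\delta^{399}.\tag{6.16}$$

Now let $\Omega=\Omega_y$, where $y\in I\setminus G$ is one of the two cuts bounding $B$. Let $\Pi$ be the orthogonal projection onto the first $j$ right singular vectors of $\Omega$, with $\Pi=0$ if $j=0$. Then $\|\Omega-\Omega\Pi\|_{\rm op}\le\eta$. By (6.13),
$$\|\Pi P_S\|_{\rm op}\le2\|EP_S\|_{\rm op}/\delta\qquad\text{for every }S.$$
In particular $\|\Pi P_V\|_{\rm op}\le1/2$. Splitting the columns between $V^c$ and $V$ gives
$$\|P_B\Omega\Pi\|_{\rm op}\le\|P_BEP_{V^c}\|+\eta+\tfrac12\|P_B\Omega\Pi\|_{\rm op}.$$
It follows that
$$\|P_B\Omega P_I\|_{\rm op}\le\|P_B\Omega\Pi\|_{\rm op}\|\Pi P_I\|_{\rm op}+\eta\le\frac4\delta\|EP_I\|_{\rm op}\|P_BEP_{V^c}\|+2\eta.$$

Square this and sum over the blocks. By (6.12) and (6.14), the squared norms of the last two terms in (6.15) have total at most
$$C\big(\lambda^{3/2}\delta^{-23}+\eta\big)\lambda N\delta^{-5}\le CN\delta^{377}.$$
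Together with (6.16), this gives $\|Ef\|^2\le CN\delta^{377}$. Since $\delta\le1/C_0$, this contradicts (6.14) when $C_0$ is large enough. So (6.11) holds for $j+1$, and the proof is complete. ∎
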